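# A Sharp Cache Threshold for Recomputation in Classical Gram–Schmidt GMRES on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the data movement of Krylov solvers usually assume that no value is computed twice. We ask how much of the memory traffic of GMRES remains without this assumption. We consider $m$ steps of classical Gram–Schmidt, with updates in their usual order and pairwise-summed inner products, for a stencil on a grid of $N$ points in dimension $d\ge2$. The model is the red-blue pebble game on $P$ nodes with caches of $S$ words each, where $S$ is large, $N\gg PS$, and arithmetic is free.

The answer changes abruptly at $m=\sqrt{2S}$, where the Hessenberg matrix stops fitting in one cache. For $m\le(1-\varepsilon)\sqrt{2S}$, the optimal traffic is $\Theta(Nm+Nm^2(m/S)^{1/(d-1)})$. For $m\ge(1+\varepsilon)\sqrt{2S}$, it is $(1+o(1))\,N(m-\sqrt{2S})^2$. The latter lower bound holds for every sparsity pattern that contains the diagonal. We also show that the location of the threshold does not depend on the order of the updates, and we determine to leading order the arithmetic needed to save a given fraction of the traffic.

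**Keywords:** red-blue pebble game, I/O complexity, recomputation, GMRES, Arnoldi process, parallel architectures

## 1 Introduction

Processors perform arithmetic much faster than their memories supply operands, so computing a value again can be cheaper than fetching it. The red-blue pebble game of Hong and Kung [10] permits such recomputation. Most tools for analyzing composite programs forbid it, because lower bounds for the parts of a program can then be added.

Elango, Rastello, Pouchet, Ramanujam and Sadayappan [8] illustrate both sides of this choice. They give a small composite program whose data movement collapses when intermediate matrices are recomputed. They then forbid recomputation and analyze GMRES [15], obtaining an asymptotic lower bound of $6Nm$ words for $m$ iterations on $N$ unknowns. We ask whether GMRES is itself subject to such a collapse.

There is reason to expect that it is. The usual implementation reads the whole Krylov basis twice per iteration, about $Nm^2$ words in total. Yet the basis is determined by its first vector and about $m^2/2$ Hessenberg coefficients, and for a stencil it can be regenerated one tile at a time. A schedule may keep coefficients in cache and stream the grid past them. It may instead keep part of the grid and stream the coefficients, or mix the two in any way.

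This paper determines the best that such schedules can do. Write $\kappa=\sqrt{2S}$ and $y_+=\max(y,0)$. Let $Q$ be the least total traffic between caches and memories on $P$ nodes, for GMRES with classical Gram–Schmidt as in the pseudocode of [8]. Assume that $S$ is large and $N\gg PS$. Our contributions are as follows.

- For every sparsity pattern containing the diagonal, with updates in their usual order, we prove $Q\ge(N-S)(m-\kappa)_+^2-O(PSm^2)$ (Theorem 1). The threshold depends on the size of one cache, however many nodes there are.
- For stencils on $d$-dimensional grids, $d\ge2$, with pairwise-summed inner products, we show that this bound is asymptotically exact when $m\ge(1+\varepsilon)\kappa$. When $m\le(1-\varepsilon)\kappa$, we prove $Q=\Theta(Nm+Nm^2(m/S)^{1/(d-1)})$ (Theorem 4). In two dimensions the complexity thus passes from $\Theta(Nm)$ to $\Theta(Nm^2)$ as $m$ crosses $\kappa$.
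- We show that on these grids the threshold is at $\kappa$ for every way of summing the updates (Theorem 2 and Corollary 1).
- For the usual order on these grids, we find the leading term of the arithmetic needed to save a given fraction of the traffic (Theorem 5).

The results concern all schedules of a fixed computational DAG. They do not cover algebraic reformulations of GMRES. The I/O-optimal schedules below the threshold may perform exponentially many operations, while the leading term above the threshold is attained with polynomially many.

## 2 Background

### 2.1 The Parallel Red-Blue Pebble Game

A computational DAG (CDAG) has a vertex for each input and each operation, and an edge from each operand to its use. We use the parallel game of [8] with one cache level, and we allow a vertex to be computed more than once.

**Definition 1 (Parallel game with recomputation).** Each of $P$ nodes has $S$ red pebbles and unlimited blue pebbles of its own shade. Initially, each input has a blue pebble of some node. A node may make the following moves.

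- **R1 (Load).** Place its red pebble on a vertex that has its blue pebble.
- **R2 (Store).** Place its blue pebble on a vertex that has its red pebble.
- **R3 (Remote get).** Place its blue pebble on a vertex that has another node's blue pebble.
- **R4 (Compute).** Place its red pebble on a non-input vertex whose predecessors all have its red pebbles.
- **R5 (Delete).** Remove one of its red pebbles.

A game is *complete* if it ends with a blue pebble on every output. Its *vertical cost* is the total number of R1 and R2 moves, its *horizontal cost* is the number of R3 moves, and its *work* is the number of R4 moves. We write $Q$ for the least vertical cost of a complete game.

For $P=1$ this is the game of [10]. Our lower bounds count only loads. Dividing them by $P$ gives bounds for the busiest node.

### 2.2 The CDAG of GMRES

Let the unknowns be indexed by a set $X$ of $N$ *sites*. Let $\Gamma(x)$ be the set of positions used by row $x$ of the matrix $A$, and assume $x\in\Gamma(x)$. As in [8], the entries of $A$ are constants of the program. The input is the normalized residual $v_0$, and the main loop is the Arnoldi process:

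```
for i = 1, ..., m
    u[i,0] = A v[i-1]
    for j = 0, ..., i-1:   h[j,i]   = < u[i,0], v[j] >
    for j = 0, ..., i-1:   u[i,j+1] = u[i,j] - h[j,i] v[j]
    h[i,i] = || u[i,i] ||
    v[i]   = u[i,i] / h[i,i]
```

**Definition 2 (Arnoldi CDAG).** Each vector entry $u_{i,j}(x)$ or $v_i(x)$ is one vertex. Each *coefficient* $h_{j,i}$ is the root of its own binary reduction tree, which has one product per site as its leaves. The square root in a norm is part of the root. The outputs are the coefficients and the entries of $v_1,\dots,v_m$.

*Column* $i$ consists of the $i+1$ coefficients $h_{0,i},\dots,h_{i,i}$. These columns form the Hessenberg matrix, which has
$$M=m(m+3)/2$$
coefficients in all.

The rest of GMRES is a small least-squares problem and one linear combination of the basis. It only adds descendants to this CDAG, so our lower bounds apply to it. It costs $O(Nm)$ further moves when $m\le N$, which does not affect our upper bounds.

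Unless stated otherwise, the updates form the chain shown above, which we call the *usual order*. In a *reordered* CDAG, each entry
$$u_{i,i}(x)=u_{i,0}(x)-\sum_{j<i}h_{j,i}v_j(x)$$
is instead formed by an arbitrary binary summation tree, with fused or separate multiplications.

**Definition 3 (Grid case).** The *grid case* consists of the following assumptions.

1. $X=\{0,\dots,n-1\}^d$ for a fixed $d\ge2$, both $n$ and $P^{1/d}$ are powers of two, and $N\ge4PS$.
2. $\Gamma(x)$ contains all sites within $\ell_1$-distance one of $x$, and only sites within $\ell_\infty$-distance one.
3. Every dyadic cube of sites is the leaf set of a subtree of each reduction tree, as in pairwise summation by recursive bisection.
4. The input is distributed over the nodes in cubic blocks of side $B=n/P^{1/d}$.

Constants in asymptotic notation may depend on $d$, and on $\varepsilon$ where it appears.

## 3 Accounting for Recomputation

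### 3.1 Cells, Windows and Stays

We partition the vertices into *cells*. The *basis cell* $V(j,x)$, of *level* $j\ge1$, consists of $u_{j,0}(x)$, the vertices that form $u_{j,j}(x)$ from it, and the *root* $v_j(x)$. We put $V(0,x)=\{v_0(x)\}$. Each reduction tree is a *coefficient cell*. Every vertex of a cell has a path to the root inside the cell.

The vertices *at site* $x$ are those of the cells $V(j,x)$, together with the reduction leaves indexed by $x$. Every non-input vertex at a site has a predecessor at the same site.

Fix a complete game, and let $q$ be its number of loads. *Time* $t$ refers to the $t$-th move and to the configuration just after it. A *window* is an interval of times $E=(t,t']$, and it *opens* at $t$.

**Definition 4 (Used, paid and free cells).** Let $E$ be a window and $p$ a node.

- A basis cell is *used* on $p$ in $E$ if its root is red on $p$ at some time in $E$.
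- It is *paid* on $p$ in $E$ if it holds a red pebble of $p$ when $E$ opens, or if $p$ loads one of its vertices during $E$.

Without mention of a node, these words mean "on some node". A basis cell is *free* in $E$ if it is used and not paid.

**Definition 5 (Stay).** A *stay* of a cell on $p$ in $E$ is a maximal subinterval of $E$ throughout which the cell holds a red pebble of $p$, provided the root is red on $p$ at some time of this subinterval. For coefficient cells, $E$ is always the whole game.

The lemmas of this section hold for the usual order and for reordered CDAGs.

**Lemma 1 (Complete evaluation).** Suppose a cell holds no red pebble of $p$ just before one of its stays on $p$, and $p$ loads none of its vertices during the stay. Then $p$ computes every vertex of the cell during the stay.

In particular, suppose $V(j,x)$ is used but not paid on $p$ in $E$. Then $j\ge1$. Moreover, during every stay of this cell on $p$ in $E$, each of the following is red on $p$ at some time:

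- the coefficients of column $j$;
- the entries $v_k(x)$ with $k<j$;
- the entries $v_{j-1}(y)$ with $y\in\Gamma(x)$.

*Proof.* Every red pebble of $p$ that the cell holds during the stay was placed by R4 during the stay. The root receives such a pebble. Hence so do its predecessors in the cell, their predecessors in the cell, and so on. The listed vertices are operands of these computations. ∎

**Lemma 2 (One load per site).** Suppose every site has a vertex that is red on one of $P'$ given nodes at some time in $[t,t']$. Then these nodes perform at least $N-P'S$ loads in $(t,t']$.

*Proof.* At most $P'S$ sites hold a red pebble of these nodes at time $t$. At any other site, the first such pebble cannot be placed by R4, which needs a red predecessor at the same site. ∎

### 3.2 From Stays to Loads

A coefficient can enter a cache without being loaded, namely by repeating its reduction. The next lemma shows that this is rare.

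**Lemma 3 (Counting loads).** Let $N>S$, and let $\mathcal E$ be a family of disjoint windows. Let $a$ be the number of pairs consisting of a basis cell and a window of $\mathcal E$ in which it is paid. Let $\alpha$ be the number of stays of coefficient cells, over all nodes. Then
$$a\le q+PS|\mathcal E|\qquad\text{and}\qquad q\ge\Big(1-\frac SN\Big)(a+\alpha)-PS|\mathcal E|.$$

*Proof.* Charge each pair counted by $a$ to a load into its cell during its window, or to a red pebble present when the window opens. No load is charged twice, and each opening is charged at most $PS$ times. This gives the first inequality.

If a coefficient stay on $p$ includes a load by $p$ into its cell, charge the stay to that load. During any other coefficient stay, $p$ computes all $N$ leaves by Lemma 1, and so performs at least $N-S$ loads by Lemma 2. At the time of a load, at most $S$ stays are in progress on the loading node. There are therefore at most $Sq/(N-S)$ stays of this second kind. Altogether,
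$$a+\alpha\le q+\frac{Sq}{N-S}+PS|\mathcal E|,$$
which implies the second inequality. ∎

### 3.3 Epochs

The first computations of the $M$ coefficients divide the game, up to the last of them, into $M$ windows. We call these windows *epochs*. Let $\tau_0=0$, let $\tau_i$ be the time of the first computation of $h_{i,i}$, and put $J_i=(\tau_{i-1},\tau_i]$. Each $J_i$ is a union of epochs.

**Lemma 4 (Two visits).** For $j<i$, every cell $V(j,x)$ is used in at least two epochs of $J_i$.

*Proof.* Let $t$ be the time of the first computation of $h_{j,i}$. The leaf of $h_{j,i}$ at $x$ is a descendant of $h_{i-1,i-1}$ when $i>1$, so it is first computed in $(\tau_{i-1},t]$. The vertex that multiplies $h_{j,i}$ by $v_j(x)$ is an ancestor of $h_{i,i}$, so it is first computed in $(t,\tau_i]$. Both vertices have $v_j(x)$ as an operand. ∎

If no vertex is computed twice, each cell is free in at most one epoch. Lemmas 3 and 4 then give the baseline
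$$q\ \ge\ Nm(m+1)-Nm-PSM\ =\ Nm^2-PSM. \tag{1}$$

## 4 I/O Lower Bounds with Recomputation

### 4.1 The Sharp Bound Above the Threshold

We select certain moments of the game and charge a rent of $1/\kappa$ for every pebble in the relevant cache at each of them. A visit to a cell of level $j$ can then be served in three ways:

1. Loading it costs $1$.
2. Keeping column $j$ in cache costs $(j+1)/\kappa$ in rent.
3. Fetching column $j$ occasionally and serving sites in batches costs loads for the column and rent for the waiting sites.

We show that the third option never beats the cheaper of the first two. The first step is to find a single moment at which all free levels of a site are present together.

**Lemma 5 (Common time).** Assume the usual order. Let $V(j,x)$ be free in $E$, and let $I$ be one of its stays on a node $p$. There is a time $t\in I$ with the following two properties.

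1. $t$ is no later than the first time in $I$ at which $v_j(x)$ is red on $p$.
2. For every $k\le j$ such that $V(k,x)$ is free in $E$, the time $t$ lies in a stay of $V(k,x)$ on $p$.

*Proof.* We use induction on $j$. Let $b$ be the first time of $I$. For $k<j$, let $s_k$ be the first time in $I$ at which $p$ computes $u_{j,k+1}(x)$. These times exist by Lemma 1. Since the updates form a chain,
$$b\le s_0<s_1<\dots<s_{j-1},$$
and all of them precede the first time in $I$ at which $v_j(x)$ is red on $p$.

The vertex $v_k(x)$ is red on $p$ at time $s_k$. For each free level $k<j$, let $I_k$ be the stay of $V(k,x)$ on $p$ that contains $s_k$. If every $I_k$ contains $b$, take $t=b$.

Otherwise, let $k$ be the largest free level below $j$ with $b\notin I_k$. Then $I_k$ begins after $b$. Apply the induction hypothesis to $I_k$. It gives a time $t$ with $b<t\le s_k$ that lies in a stay of every free level up to $k$. For a free level $k'$ with $k<k'<j$, we have $t\in[b,s_{k'}]\subseteq I_{k'}$. Finally, $t\in I$, and $t\le s_k$ gives the first property. ∎

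**Marks.** Fix an iteration $i$ with $\kappa\le i\le m$ and a site $x$. If $x$ has a free cell in an epoch $E$ of $J_i$, call the largest level of such a cell the *height* of $E$. Among these epochs choose two of greatest height, or all of them if there are fewer than two.

For each chosen epoch $E$, apply Lemma 5 to a stay of the highest free cell. This gives a node and a time, which we call the *mark* of $(x,E)$. Every cell of $x$ that is free in $E$ has a stay on that node containing that time.

For each $j$, define:

- $a_j$, the number of pairs $(x,E)$ such that $V(j,x)$ is paid in the epoch $E$;
- $f_j$, the number of marked pairs $(x,E)$ such that $V(j,x)$ is free in $E$;
- $\alpha_j$, the number of stays of the coefficient cells of column $j$;
- $\rho_j$, the sum over all marks $(p,t)$ of the number of red pebbles of $p$ that lie, at time $t$, in basis cells of level $j$ or in coefficient cells of column $j$.

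Note that $f_0=0$.

**Lemma 6 (Rent or fetch).** For $j\ge1$,
$$\alpha_j+P(j+1)+\frac{\rho_j}{\kappa}\ \ge\ f_j\min\Big(1,\frac{j+1}{\kappa}\Big).$$

*Proof.* Put $c=j+1$ and fix a node $p$. Consider the pairs counted by $f_j$ whose marks are on $p$, and let their times be $t_1\le\dots\le t_f$. Let $I_s$ be the stay on $p$ that contains $t_s$ and belongs to the corresponding cell of level $j$. Define
$$R=\#\{(s,s'):t_{s'}\in I_s\}.$$
The stays $I_s$ that contain a given time lie in one epoch, and so belong to distinct sites. Hence $R$ is at most the contribution of basis cells on $p$ to $\rho_j$.

Fix a coefficient $h$ of column $j$. Suppose its cell has $\alpha_h$ stays on $p$, and that $t_s$ lies in one of them for exactly $r_h$ indices $s$. Then this cell contributes at least $r_h$ to $\rho_j$.

The remaining times of the game form at most $\alpha_h+1$ intervals, which we call *gaps*. During a gap, $h$ is never red on $p$. Suppose a gap contains $z$ of the marks $t_s$. By Lemma 1, each $I_s$ contains a time at which $h$ is red on $p$. So the stay belonging to the $y$-th mark in the gap extends outside the gap. It therefore contains either the first $y$ or the last $z+1-y$ marks of the gap. Since
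$$\sum_{y=1}^z\min(y,z+1-y)\ge \frac{z^2}4,$$
we obtain $R\ge\sum_{\rm gaps}z^2/4$. The arithmetic–geometric mean inequality now gives
$$\alpha_h+1+\frac{R}{c\kappa}\ \ge\ \sum_{\rm gaps}\Big(1+\frac{z^2}{4c\kappa}\Big)\ \ge\ \sum_{\rm gaps}\frac z{\sqrt{c\kappa}}\ =\ \frac{f-r_h}{\sqrt{c\kappa}}.$$
Add $r_h/\kappa$ to both sides and sum over the $c$ coefficients of the column:
$$\sum_h\alpha_h+c+\frac{R+\sum_hr_h}{\kappa}\ \ge\ f\min\Big(\frac c\kappa,\sqrt{\frac c\kappa}\Big)\ \ge\ f\min\Big(\frac c\kappa,1\Big).$$
Summing over the nodes proves the lemma. ∎

**Theorem 1 (Vertical I/O cost, usual order).** Let $N>S$. For any sparsity pattern containing the diagonal and any reduction trees, every complete game on the Arnoldi CDAG with the usual order satisfies
$$q\ \ge\ (N-S)\big(m-\sqrt{2S}\big)_+^2-P(S+1)M.$$

*Proof.* Fix $i$ with $\kappa\le i\le m$, a site $x$, and a level $j<i$. We claim that $J_i$ has two epochs $E$ in each of which $V(j,x)$ is either paid, or free with $(x,E)$ marked.

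Suppose first that the cell is free in some unchosen epoch of $J_i$. Then two epochs were chosen, and both have height at least $j$. By Lemma 1 the cell is used in both, as required. Otherwise, the two epochs supplied by Lemma 4 serve. This proves the claim, and so
$$a_j+f_j\ \ge\ 2N\cdot\#\{i:\kappa\le i\le m,\ i>j\}.$$

Multiply by $\min(1,(j+1)/\kappa)$, apply Lemma 6 and sum over $j$. With $a$ and $\alpha$ as in Lemma 3 for the family of epochs,
$$a+\alpha+PM+\frac1\kappa\sum_j\rho_j\ \ge\ 2N\sum_{\kappa\le i\le m}\ \sum_{c=1}^i\min\Big(1,\frac c\kappa\Big)\ \ge\ 2N\sum_{\kappa\le i\le m}\Big(i-\frac\kappa2\Big).$$
The last step compares the inner sum with $\int_0^i\min(1,s/\kappa)\,ds$.

Each of these iterations has at most $2N$ marks. Each mark contributes at most $S/\kappa=\kappa/2$ to $\frac1\kappa\sum_j\rho_j$. Therefore
$$a+\alpha+PM\ \ge\ 2N\sum_{i=1}^m(i-\kappa)_+\ \ge\ N(m-\kappa)_+^2 .$$
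Apply Lemma 3 with $|\mathcal E|=M$. ∎

### 4.2 Arbitrary Summation Order

Lemma 5 uses the order of the updates. Without it, we obtain a weaker bound with the same threshold.

**Theorem 2 (Vertical I/O cost, any order).** Let $N>S$. For any sparsity pattern containing the diagonal and any reduction trees, every complete game on a reordered Arnoldi CDAG satisfies
$$q\ \ge\ \frac{(N-S)(m-\kappa)_+^3}{6m}-PSm.$$

*Proof.* Fix $i$ with $e=i-\kappa>0$, and work in the window $J_i$. Let $a^{(i)}$ be the number of paid basis cells. Let $\alpha^{(i)}$ be the number of coefficient stays that begin in $J_i$.

Put $\delta=\lceil\kappa e/2\rceil$. On each node, list the coefficient stays that begin in $J_i$, and declare the starting time of every $\delta$-th one a *cut*. There are at most $\alpha^{(i)}/\delta$ cuts in all. Removing the cuts of a node divides $J_i$ into *pieces*.

At most $\delta-1$ coefficient stays on the node begin in one of its pieces, and at most $S$ others meet the piece. So the number of coefficients that are red on the node during a piece is less than
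$$S+\frac{\kappa e}2\le\frac12\Big(\kappa+\frac e2\Big)^2.$$
Any $r\ge1$ columns contain more than $r^2/2$ coefficients. Hence fewer than $\kappa+e/2$ complete columns appear on the node during a piece.

Call a free cell *interrupted* if one of its stays contains a cut of the same node. Each cut interrupts at most $S$ cells. The number of interrupted cells is therefore at most $S\alpha^{(i)}/\delta\le\kappa\alpha^{(i)}/e$.

Fix a site, and consider its free uninterrupted cells of level below $i$, if there are any. A stay of the highest one, on some node $p$, lies in a single piece. By Lemma 1, each of the others has a stay on $p$ that meets this stay, and hence lies in the same piece. Again by Lemma 1, all their columns appear during the piece. So there are fewer than $\kappa+e/2$ such cells.

All $i$ levels of the site are used, so at least $e/2$ of them are paid or interrupted. Summing over the sites gives
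$$a^{(i)}+\frac\kappa e\,\alpha^{(i)}\ge\frac{Ne}2.$$
Multiply by $e/m$. Since $e\le m$ and $\kappa\le m$, we get $a^{(i)}+\alpha^{(i)}\ge Ne^2/(2m)$. The sum of these bounds over $i$ is at least $N(m-\kappa)_+^3/(6m)$. Apply Lemma 3 to the windows $J_1,\dots,J_m$. ∎

### 4.3 The Bound Below the Threshold

When the coefficients fit in cache, the remaining obstacle is the boundary of the region being regenerated.

We use the edge-isoperimetric inequality of Bollobás and Leader [4]. It states that a set $F$ of at most $n^d/2$ sites has at least
$$\min_{1\le r\le d}\ r\,|F|^{1-1/r}n^{d/r-1}$$
grid edges leaving it. Each term of the minimum is at least $|F|^{1-1/d}$. Writing $\Gamma(F)=\bigcup_{x\in F}\Gamma(x)$, we get in the grid case
$$|\Gamma(F)|\ge|F|+\frac1{2d}|F|^{1-1/d}\qquad\text{whenever }|F|\le N/2. \tag{2}$$

**Theorem 3 (Boundary bound).** In the grid case, for any order of the updates, the number $q_i$ of loads in $J_i$ is at least $3N/4$. If $2\le i\le S$, then also
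$$q_i=\Omega\big(Ni\,(i/S)^{1/(d-1)}\big).$$

*Proof.* Lemmas 2 and 4 give $q_i\ge N-PS\ge3N/4\ge PS$.

For each node $p$, divide $J_i$ into windows containing $S$ loads by $p$ each, except that the last may contain fewer. Over all nodes there are at most $q_i/S+P\le2q_i/S$ windows.

Fix a node $p$ and one of its windows. Let $D_j$ be the set of sites whose cell of level $j$ is paid on $p$. Let $F_j$ be the set of sites where that cell is used but not paid on $p$. Then $\sum_j|D_j|\le2S$ and $F_0=\emptyset$. By Lemma 1,
$$\Gamma(F_j)\subseteq F_{j-1}\cup D_{j-1},\qquad F_j\subseteq F_k\cup D_k\quad(k<j). \tag{3}$$
In particular $F_j\subseteq D_0$, so $|F_j|\le2S\le N/2$. By (2) and the first inclusion in (3),
$$|F_j|+\frac1{2d}|F_j|^{1-1/d}\le|F_{j-1}|+|D_{j-1}|.$$
Summing over $j$ yields $\sum_j|F_j|^{1-1/d}\le4dS$.

Put $r=\lfloor i/2\rfloor$ and $Y=\bigcup_{r\le j<i}F_j$. For every $k<r$, the second inclusion in (3) gives $Y\subseteq F_k\cup D_k$, and hence
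$$|Y|^{1-1/d}\le|F_k|^{1-1/d}+|D_k|.$$
Summing over $k<r$ gives $r|Y|^{1-1/d}\le(4d+2)S$. So the number of cells with level in $[r,i)$ that are used on $p$ in this window is at most
$$2S+i|Y|=O\big(S\,(S/i)^{1/(d-1)}\big).$$
At least $Ni/2$ such cells are used in $J_i$, and there are at most $2q_i/S$ windows. The bound follows. ∎

## 5 Evaluation on Grids

We now assume the grid case and construct schedules that meet the lower bounds.

### 5.1 Vertical Data Movement Cost

The schedule regenerates $v_1,\dots,v_\ell$ inside tiles of side $L$ and loads the other basis vectors.

**Lemma 7 (One iteration).** There is a constant $c_d\ge1$ with the following property. Let $0\le\ell<i$, and let $L$ be a power of two such that
$$\ell^2/2+c_d(\ell+L)L^{d-1}\le S. \tag{4}$$
Suppose each node has in its memory columns $1,\dots,i-1$, and also $v_0,\dots,v_{i-1}$ on its block and on the adjacent sites. Then iteration $i$ can be executed, restoring this condition for $i+1$, at vertical cost at most
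$$2N(i-\ell)+O\big(N(1+\ell/L+i/L^d)\big). \tag{5}$$
Under the stronger condition
$$\ell^2/2+c_d(\ell+1)L^d\le S, \tag{6}$$
the same cost is achieved with work at most $N\ell^2+O(Ni)$.

*Proof.* Each node loads columns $1,\dots,\ell$ and keeps them. This takes $\ell^2/2+O(\ell)$ pebbles per node and at most $PS\le N$ loads in all. The node then makes two sweeps over the dyadic tiles of side $L$ in its block. Such tiles exist because $L^d\le S\le N/P$.

*Entering a tile.* The *halo* of a tile $T$ consists of the sites at $\ell_\infty$-distance one from $T$. It has at most $3^dL^{d-1}$ sites. On entering $T$, load and keep $v_0$ on $T$ and $v_0,\dots,v_{\ell-1}$ on the halo.

Now any $v_j(x)$ with $j\le\ell$ and $x\in T$ can be made red without I/O, by depth-first recursion. Obtain the at most $3^d$ operands of $u_{j,0}(x)$ one after another and compute it. Then follow the chain of updates, obtaining each $v_k(x)$ when it is needed, and divide by $h_{j,j}$. Each call holds $O(1)$ pebbles and calls only lower levels, so $O(\ell+1)$ extra pebbles suffice. To *obtain* $v_j(x)$ will mean this procedure if $j\le\ell$, and a load if $j>\ell$.

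*First sweep.* Load $v_{i-1}$ on $T$ and its halo. Compute $u_{i,0}$ on $T$, store it, and keep it red. For each $j<i$ in turn, obtain $v_j$ on $T$, evaluate the subtree of $h_{j,i}$ that belongs to $T$, and store its root. After the sweep, finish the reductions. They have $O(iN/L^d)$ remaining vertices, each costing $O(1)$ moves. Copy the results to all memories by R3.

*Second sweep.* Load $u_{i,0}$ on $T$. For each $j<i$ in turn, load $h_{j,i}$, obtain $v_j$ on $T$, and replace $u_{i,j}$ by $u_{i,j+1}$. Store $u_{i,i}$. After the sweep, compute and store $h_{i,i}$ and $v_i$ with $O(N)$ moves, distributing $h_{i,i}$ and the block boundaries of $v_i$ by R3.

Apart from the columns, these steps need $O((\ell+L)L^{d-1})$ pebbles. So (4) suffices for a suitable $c_d$. One tile in one sweep costs at most
$$L^d(i-\ell)+O(L^d+\ell L^{d-1}+i),$$
and summing over the $2N/L^d$ tile visits gives (5).

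Under (6) the recursion is unnecessary. On entering $T$, compute $v_1,\dots,v_\ell$ on $T$ level by level and keep them. This takes $\ell^2/2+O(\ell)$ compute moves per site and sweep. All other steps take $O(Ni)$ compute moves. ∎

**Theorem 4 (I/O complexity of GMRES on a grid).** Assume the grid case and the usual order. Fix $\varepsilon>0$, and let $S$ be sufficiently large in terms of $d$ and $\varepsilon$.

**(a)** If $m\ge(1+\varepsilon)\sqrt{2S}$, then
$$Q=\Big(1+O\big(S^{-1/(2d)}+PS/N\big)\Big)\,N\big(m-\sqrt{2S}\big)^2 .$$

**(b)** If $m\le(1-\varepsilon)\sqrt{2S}$, then
$$Q=\Theta\Big(Nm+Nm^2(m/S)^{1/(d-1)}\Big).$$

**(c)** If $d\ge3$ and $N\ge PSm$, then for every ratio of $m$ to $\sqrt{2S}$, with $\mu=\min(m,\sqrt{2S})$,
$$Q=\Theta\Big(Nm+N\mu^2(\mu/S)^{1/(d-1)}+N\big(m-\sqrt{2S}\big)_+^2\Big).$$

*Proof.* *Lower bounds.* Part (a) follows from Theorem 1, since $M=O((m-\kappa)^2)$ in that range. Summing Theorem 3 over $i$ gives
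$$Q=\Omega\big(Nm+N\mu^2(\mu/S)^{1/(d-1)}\big),$$
which covers (b) and the first two terms of (c). If $N\ge PSm$, Theorem 1 gives $N(m-\kappa)_+^2\le Q+O(Nm)=O(Q)$, which covers the third.

*Upper bounds.* Put $g=\kappa^{1-1/d}$. In iteration $i$, take $\ell=\min(i-1,\lfloor\kappa-g\rfloor)$. Let $L$ be the largest power of two with
$$L\le\ell+1\qquad\text{and}\qquad 4c_d(\ell+1)L^{d-1}\le\kappa(\kappa-\ell).$$
For large $S$ the value $L=1$ qualifies. Condition (4) holds because $S-\ell^2/2\ge\kappa(\kappa-\ell)/2$.

Call the iteration *early* if $\ell=i-1$, and *late* otherwise. By (5) and the maximality of $L$, an early iteration costs
$$O\Big(N+Ni\Big(\frac{i}{\kappa(\kappa-i+1)}\Big)^{1/(d-1)}\Big). \tag{7}$$
This is $O(Ng)$, since $i\le\kappa$ and $\kappa-i+1\ge g$. In a late iteration $L=\Theta(\kappa^{1/d})$, and the cost is at most
$$2N(i-\kappa)_++O(Ng+Ni/\kappa). \tag{8}$$

For (a), summing these costs gives
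$$Q\le N(m-\kappa)^2+O(Nmg+Nm^2/\kappa).$$
The relative error is $O(\kappa^{-1/d})$.

For (b), all iterations are early and $\kappa-i+1\ge\varepsilon\kappa$. Summing (7) gives the claim.

For (c), we have $1/(d-1)\le1/2$, and so
$$\sum_{i\le\mu}\Big(\frac{\kappa}{\kappa-i+1}\Big)^{1/(d-1)}=O(\mu).$$
Hence the early iterations cost $O(Nm+N\mu^2(\mu/S)^{1/(d-1)})$. There are at most $(m-\kappa)_++g$ late iterations. By (8), each costs $O(N((m-\kappa)_++g))$, so together they cost $O(N(m-\kappa)_+^2+Ng^2)$. If any late iteration exists, then $\mu\ge\kappa/2$, and
$$g^2=\kappa^{2-2/d}\le\kappa^{2-1/(d-1)}=O\big(\mu^2(\mu/S)^{1/(d-1)}\big).$$
This completes the proof. ∎

### 5.2 Horizontal Data Movement Cost

The schedules of Lemma 7 communicate the block boundaries of each basis vector once. They also use $O(P)$ remote gets per coefficient. Their horizontal cost is therefore
$$O\big(P(mB^{d-1}+m^2)\big),$$
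whatever the value of $\ell$. This is the cost of the usual ghost-cell exchanges and reductions, so the vertical savings require no additional traffic between nodes.

### 5.3 Arithmetic Cost

**Theorem 5 (Trade-off between work and I/O).** Assume the usual order.

**(a)** For any sparsity pattern containing the diagonal and any $0<\lambda\le m$, a complete game with $q$ loads and work $W$ satisfies
$$q+\frac W\lambda\ \ge\ N(m-\lambda)^2+N\lambda\Big(m-\frac{2\lambda}3\Big)-PSM.$$

**(b)** In the grid case, let $S$ be sufficiently large, let $0\le\lambda\le\min(m,\kappa)$, and put $\eta=\kappa^{-1/(d+1)}$. There is a complete game whose vertical cost and work are at most
$$N(m-\lambda)^2+O(Nm+\eta Nm^2)\qquad\text{and}\qquad N\lambda^2\Big(m-\frac{2\lambda}3\Big)+O(Nm^2),$$
respectively.

*Proof.* (a) Let $a$ be as in Lemma 3 for the family of epochs. By Lemma 1, a cell of level $j$ that is free in an epoch receives at least $j+1$ compute moves in that epoch. So each pair consisting of a cell of level $j$ and an epoch in which it is used contributes at least $\min(1,(j+1)/\lambda)$ to $a+W/\lambda$. By Lemma 4,
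$$a+\frac W\lambda\ \ge\ 2N\sum_{i=1}^m\sum_{c=1}^i\min\Big(1,\frac c\lambda\Big)\ \ge\ 2N\int_0^m\!\!\int_0^t\min\Big(1,\frac s\lambda\Big)\,ds\,dt.$$
The last expression equals
$$N\Big(m^2-m\lambda+\frac{\lambda^2}3\Big)=N(m-\lambda)^2+N\lambda\Big(m-\frac{2\lambda}3\Big).$$
Finally, $a\le q+PSM$.

(b) In iteration $i$, take $\ell=\min(i-1,\lfloor(1-\eta)\lambda\rfloor)$, so that $\ell^2/2\le(1-\eta)S$. Let $L$ be the largest power of two with $c_d\kappa L^d\le\eta S/2$. Then $L=\Theta(1/\eta)$, and (6) holds with $\eta S/2$ pebbles to spare.

By (5), iteration $i$ costs at most $2N(i-\lambda)_++O(N+\eta Nm)$. Its work is at most $N\min(i-1,\lambda)^2+O(Ni)$. Summing over $i$ gives both bounds. ∎

To read off the trade-off, let $m$, $S$ and $N/(PS)$ tend to infinity, and fix $0<\theta\le1$ with $\theta m\le\kappa$. Take $\lambda=\theta m$ in both parts. The least work that achieves vertical cost $((1-\theta)^2+o(1))Nm^2$ on a grid is then
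$$\Big(\theta^2-\frac23\theta^3+o(1)\Big)Nm^3 .$$
For $m\ge(1+\varepsilon)\kappa$, the choice $\lambda=\kappa$ attains the leading term of Theorem 4(a) with work $O(NmS+Nm^2)$. The choice $\lambda=0$ recomputes nothing and shows that (1) is asymptotically tight.

**Corollary 1 (The threshold does not depend on the order).** Consider grid instances with arbitrary summation orders for the updates, in which $m$, $S$ and $N/(PS)$ tend to infinity. Then $Q=o(Nm^2)$ if and only if $\limsup m/\sqrt{2S}\le1$.

*Proof.* Necessity follows from Theorem 2. For sufficiency we may assume $m\le2\kappa$. Use the schedule of Theorem 5(b) with $\lambda=\min(m,\kappa)$. Its $\eta S/2$ spare pebbles can hold column $i$, the values $v_j(x)$ of one site, and one entire basis cell, since these number $O(\kappa)$. So the cells can be evaluated one site at a time, whatever their summation trees, within the same bound on vertical cost. That bound is $N(m-\kappa)_+^2+o(Nm^2)$. ∎

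### 5.4 Analysis

**Size of the effect.** A cache of $2^{12}$ words has $\kappa\approx91$, and a cache of $2^{22}$ words has $\kappa\approx2896$. Asymptotically, recomputation removes exactly three quarters of the traffic at $m=2\kappa$. At $m=\kappa/2$ it reduces the traffic by a factor $\Theta(S^{1/(2(d-1))})$.

**Number of nodes.** The parallel bound for GMRES in [8] is obtained by merging all caches into one of size $PS$. Here that reduction would place the threshold at $\sqrt{2PS}$. Theorem 1 shows that it remains at $\sqrt{2S}$. Distributing the Hessenberg matrix over the caches of different nodes gains nothing to leading order.

**Machine balance.** Consider a machine with total vertical bandwidth $\mathcal B$ that performs at most $\mathcal B/\beta$ compute moves per unit time. An execution of duration $\mathcal T$ has $q\le\mathcal{TB}$ and $W\le\mathcal{TB}/\beta$. If $\beta m\ge1$, Theorem 5(a) with $\lambda=\sqrt{m/\beta}$ gives
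$$\mathcal T\mathcal B\ \ge\ \Big(1-\frac2{\sqrt{\beta m}}\Big)Nm^2-PSM .$$
Thus, for fixed balance $\beta$, large $m$ and $N\gg PS$, every schedule takes asymptotically at least the time needed to stream the basis twice per iteration. A schedule that saves a fixed fraction of the traffic loses more time in arithmetic than it gains. This settles the case of large $m$, for which the comparison with machine balance in [8] was inconclusive.

**Modified Gram–Schmidt.** The large savings depend on the classical form of the orthogonalization. In the modified form, $h_{j,i}=\langle u_{i,j},v_j\rangle$. Every leaf of a reduction is then a descendant of the preceding coefficient, so each of the $M$ epochs computes a vertex at every site. Lemma 2 gives $q\ge(N-PS)M$, even with recomputation. On a two-dimensional grid with $m\le(1-\varepsilon)\kappa$, the modified form therefore needs $\Omega(Nm^2)$ words, while the classical form needs only $\Theta(Nm)$.

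## 6 Related Work

Hong and Kung [10] introduced the red-blue pebble game and the division of a game into segments with a fixed number of transfers. Savage [16] developed this into the $S$-span method. The proof of Theorem 3 is an argument of that kind, combined with the isoperimetric inequality of [4]. The proof of Theorem 2 also adapts the segment idea. Böhnlein, Papp and Yzelman [3] study another multiprocessor version of the game.

The closest work is that of Elango et al. [8]. From it we take the machine model, the distinction between vertical and horizontal movement, the form of GMRES, and the comparison with machine balance. Olivry et al. [13] automate partition and wavefront bounds for affine programs. Eyraud-Dubois et al. [9] exploit alternating reductions and broadcasts. For the modified Gram–Schmidt factorization of an $N\times m$ matrix, they obtain the lower bound $N^2m(m-1)/(8(S+N))$. All three papers exclude recomputation. Quadratic growth in $m$ is to be expected under that restriction, and we include (1) only as a baseline.

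Bilardi and De Stefani [1] show that recomputation does not change the order of the I/O complexity of Strassen's algorithm. They also observe that a characterization of the CDAGs for which it helps is lacking. Bilardi and Peserico [2] relate recomputation to the portability of schedules across memory hierarchies. De Stefani and Gupta [7] find a threshold for a family of dynamic programs on $n$ inputs. There, recomputation gives no asymptotic gain for caches of size at most $cn$, for a small constant $c$, and a polynomial gain at size $2n$. That threshold is located up to a constant factor. Theorem 4 gives both the exact location of the threshold and the leading term of the complexity above it.

Charging for memory by the time it is occupied, and weighing that charge against a reload, is a classical idea in paging; see Prieve and Fabry [14]. Section 4.1 uses such a charge, with time measured by marks that depend on the schedule.

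Regenerating a Krylov basis is also a known technique. Two-pass Lanczos methods rebuild the basis from stored coefficients to save memory; see Chen [6, Section 6.3]. The streaming matrix powers approach of Carson et al. [5] recomputes basis vectors block by block to reduce writes in $s$-step methods. Lemma 7 applies these ideas, together with standard depth-first pebbling, to the long Arnoldi recurrence. We know of no earlier matching lower bound for such schedules.

Communication-avoiding GMRES [12], low-synchronization GMRES [17], and fused variants of conjugate gradients [11] reduce communication by changing the arithmetic. Their CDAGs differ from ours, and our lower bounds do not apply to them.

## 7 Conclusion

For classical Gram–Schmidt GMRES on a large grid, recomputation can remove almost all of the memory traffic precisely when the Hessenberg matrix asymptotically fits in a single cache. Beyond that point, with updates in the usual order, the optimal traffic is asymptotically $N(m-\sqrt{2S})^2$. It is attained by keeping as many leading columns as fit, regenerating the corresponding basis vectors, and loading the rest.

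Three questions remain open:

1. the exact order of $Q$ in two dimensions when $m/\sqrt{2S}\to1$;
2. the leading constant above the threshold for other summation orders;
3. whether the bound of Theorem 4(b) can be attained with polynomial work throughout its range.
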